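# Maximum Likelihood Estimation of a Density with Several Modes: The Exact Condition for Consistency and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Summary

The maximum likelihood estimate of a bounded density with at most $k$ modes need not be consistent when $k\ge2$. Necessary and sufficient conditions on the tails are given for consistency, both almost sure and in probability.

For fixed $k\ge 2$ and densities bounded by $m$ on $[0,R]$, $mR\ge2$, the worst-case expected uniform error of the estimated distribution function is shown to be of exact order $\min\{1,\sqrt{\log(nmR)/n}\}$.

## Introduction

Crawford [7] proposes general conditions under which the distribution function of a nonparametric maximum likelihood estimate (M.L.E.) should converge. He applies them to unimodal densities bounded by a constant $m$, and states that a bimodal density can be consistently estimated along the same lines. We determine exactly when this is so, and how far consistency can be strengthened to a rate.

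Let the likelihood be maximized over densities bounded by $m$ with at most $k$ modes, and let the true density belong to this class and have exactly $j$ modes. If $j=1$, the M.L.E. is always strongly consistent. If $j\ge2$, it is strongly consistent if and only if

$$\int_0^\infty t^{k-j}\,P(\log|X|>t)^{k-j+1}\,dt<\infty , \tag{1}$$

and consistent in probability if and only if $tP(\log|X|>t)\to0$ (Theorem 2). For $j=k$, condition (1) says that $E\log^+|X|<\infty$. Failure occurs because the estimate spends its modes on the extreme observations.

Thus the statement in [7] is false without a tail condition. The argument there breaks down at its Lemma 1. In every neighborhood of a unimodal distribution the supremum of the bimodal densities is identically $m$, since the spare mode can be put anywhere.

For $k\ge2$ we also find the worst-case uniform error of the estimated distribution function. On $[0,R]$, with $mR\ge2$, its order is $\min\{1,\sqrt{\log(nmR)/n}\}$ (Theorem 3). So even for bimodal densities on $[0,1]$ bounded by 2, the M.L.E. has a worse order than the empirical distribution function. Under a fixed, sufficiently large bound on a logarithmic moment of order $\alpha\ge1$, the order is $n^{-(\alpha-1)/(2\alpha)}$.

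For decreasing densities, Marshall's inequality [10] gives the rate $n^{-1/2}$ with no tail condition. A single unknown mode is treated by Bickel and Fan [3], by Birgé [4], and by Shao and Hahn [13], who prove consistency of the maximum product of spacings estimate. For several modes and bounded support, entropy methods such as those of van de Geer [15] give Hellinger consistency of the M.L.E. The Hellinger rate, however, bounds the error of the distribution function only by $n^{-1/3}$. Baraud and Birgé [2] treat piecewise monotone densities with a different estimate.

Inconsistency caused by very heavy tails goes back to a specially constructed family of Bahadur [1], and inconsistency in a shape class is known for increasing failure rate averages [6]. The capture of a mode by an outlier is analogous to the breakdown of mixture estimates studied by Hennig [9]. We know of no earlier necessary and sufficient condition, or exact rate in the uniform norm, for the M.L.E. with several modes.

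## Notation

A function on an interval, or a finite sequence, is *unimodal* if its upper level sets are intervals. It is *$k$-modal* if its domain can be split into at most $k$ intervals on each of which it is unimodal.

A *chain with $K$ peaks* for $g$ consists of points $x_1<y_1<x_2<\dots<x_K$ with $g(y_t)<\min\{g(x_t),g(x_{t+1})\}$. A function is $k$-modal exactly when it has no chain with $k+1$ peaks. In one direction, consecutive peaks lie in different unimodal pieces. In the other, remove the largest initial interval on which $g$ is unimodal. Any chain in the remainder yields a chain for $g$ with one more peak, so induction applies.

If the averages of $g$ over successive disjoint intervals form a chain, then $g$ has a chain with one point in each interval. These points can be chosen outside any given null set.

Let $\mathcal H_k^m$ be the class of $k$-modal functions $g:\mathbb R\to[0,m]$ with $\int g\le1$. As in [7], functions equal almost everywhere are not identified. The observations $X_1,\dots,X_n$, $n>k$, are independent with a proper distribution function $F$ having a density in $\mathcal H_k^m$. We say that $F$ has *exactly $j$ modes* if $j$ is the least integer for which it has a $j$-modal density.

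An M.L.E. maximizes $\prod g(X_i)$ over $\mathcal H_k^m$, and $\hat F_n$ is its distribution function. The results hold for every measurable choice of maximizer. We write $\|\cdot\|$ for the supremum norm, $F_n$ for the empirical distribution function, and $D=\|F_n-F\|$. Then $D\ge1/(2n)$, and $P(D>x)\le2e^{-2nx^2}$ by [11].

The ordered sample cuts the line into open *spacings* $I_0,\dots,I_n$. For $1\le i\le n-1$ let $d_i$ be the length of $I_i$, and put
$$w_i=\log^+(md_i).$$
Let $w^{(1)}\ge w^{(2)}\ge\cdots$ be these numbers in decreasing order. Indices run over $1,\dots,n-1$ unless otherwise stated.

Given a probability density $f\le m$, called the *reference density*, put
$$p_i=\int_{I_i}f,\qquad E_i=Sp_i\quad(0\le i\le n),\qquad \varphi_i=p_i/d_i .$$
Here $S$ is a Gamma$(n+1)$ variable independent of the sample. If $f$ is $j$-modal, so is $\varphi$. If the sample is drawn from $f$, then $E_0,\dots,E_n$ are independent standard exponential variables. For a positive sequence $h$ on an index set $W$, let
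$$\Gamma_W(h)=\sum_{i\in W}\{\log h_i-(h_i-1)E_i\}.$$

The positive constants $c,C$ may change from line to line. They depend only on $k$ unless otherwise stated.

## Main Theorems and Lemmas

We first reduce the problem to a finite one. A *fit* $(V,a)$ consists of a set $V$ of at most $k-1$ *deleted* indices and numbers $a_i\in[0,m]$ such that

- $a_i=0$ for $i\in V$;
- $a$ is unimodal on each of the $|V|+1$ *runs*, possibly empty, into which $V$ divides the indices;
- the *mass* $\sum a_id_i$ is at most 1.

A fit is *optimal* if it maximizes
$$L(V,a)=\sum_{i\notin V}\log(a_i/m).$$
Let $g_a$ equal $a_i$ on $I_i$ and zero elsewhere, and let $G_a$ be its distribution function. Chains for $g_a$ will always avoid the observations. Their peaks lie in different runs, so

$$\text{a chain for } g_a \text{ with } s+1 \text{ peaks in an interval forces } s \text{ deleted spacings inside it.} \tag{2}$$

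**Lemma 1.** *An M.L.E. exists, and for each M.L.E. there is an optimal fit with $\|\hat F_n-G_a\|\le2(k+1)D$.*

*Proof.* Given $g\in\mathcal H_k^m$, delete the spacings whose endpoints lie in different unimodal pieces. On every other spacing let $a_i$ be the smaller endpoint value of $g$. This is a fit with $g_a\le g$. For a unimodal sequence $y$ we have $\prod y_i=(\max y_i)\prod\min(y_i,y_{i+1})$. Hence $\sum\log(g(X_i)/m)\le L(V,a)$.

Conversely, given a fit, choose in each run an observation adjacent to a highest spacing, and give it the value $m$. For an empty run choose its single observation. Give each other observation the height of the adjacent spacing on the side of the chosen one. The resulting version of $g_a$ belongs to $\mathcal H_k^m$ and attains equality.

Optimal fits exist by compactness, and they are positive off $V$. So an M.L.E. exists, and each M.L.E. dominates $g_a$ for some optimal fit. If this fit has mass 1, then $\hat F_n=G_a$. Otherwise $a_i=m$ off $V$, since if not, $\min\{m,(1+t)a\}$ would be better for small $t>0$. With the true density as reference we then have $a_id_i\ge p_i$ off $V$. The missing mass is at most $(k+1)\max_{0\le i\le n}p_i\le2(k+1)D$. ∎

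Let $\mathcal E(u)$ be the event that $E_i\le u$ and $p_i\ge e^{-u}$ for $0\le i\le n$, and that $\Gamma_W(h)\le u$ for every index interval $W$ and every positive monotone $h$. The next proof uses Spitzer's cyclic argument [14]. Compare the analysis of convex minorants of uniform samples by Groeneboom and Pyke [8].

**Lemma 2.** *If the sample is drawn from the reference density and $u\ge16\log n$, then $P(\mathcal E(u)^c)\le Ce^{-u/4}$.*

*Proof.* Fix $W$ of length $N$. By symmetry it suffices to consider nonincreasing $h$. Divide $W$ into the blocks given by the faces of the greatest convex minorant of the partial sums of the $E_i$. On a block of length $l$ and mean $\bar E$, summation by parts gives $\sum h_i(E_i-\bar E)\ge0$. The block therefore contributes to $\Gamma_W(h)$ at most
$$Q=l(\bar E-1-\log\bar E).$$
For a fixed block, Chernoff's bound gives $P(Q>x)\le2e^{-x}$, so $Ee^{Q/2}\le3$.

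Prescribed blocks of lengths $l_1,\dots,l_s$ are the faces exactly when their means increase and the partial sums in each lie above its chord. Almost surely, exactly one cyclic shift of a block has the latter property. So, given the block sums, the chord conditions have probability $\prod l_t^{-1}$. When we sum over all $(l_1,\dots,l_s)$, symmetry replaces the ordering of the means by a factor $1/s!$. Thus
$$E\exp\Big\{\tfrac12\sup_h\Gamma_W(h)\Big\}\le\sum_s\frac1{s!}\sum_{l_1+\dots+l_s=N}\ \prod_t\frac3{l_t}=\binom{N+2}{2},$$
the coefficient of $z^N$ in $(1-z)^{-3}$.

Also $P(E_i>u)=e^{-u}$ and $P(p_i<e^{-u})\le ne^{-u}$. Markov's inequality and a union bound give $P(\mathcal E(u)^c)\le Cn^4e^{-u/2}\le Ce^{-u/4}$. ∎

The next lemma shows that a sequence can be given the shape of the reference density at little cost in likelihood, except at its zeros.

**Lemma 3.** *Suppose $\mathcal E(u)$ holds, $u\ge1$, and $\varphi$ is $j$-modal on an index interval $W$, $j\le k$. Let $b$ be a $(k+1)$-modal sequence on $W$, with values in $[0,m]$ and a zero set $V$ of size at most $k$. Then there is a $j$-modal $\tilde b$ on $W$ such that*
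$$\frac{\varphi_i}{n}\le\tilde b_i\le m,\qquad \sum_W\tilde b_id_i=\Big(1-\frac1n\Big)\sum_Wb_id_i+\frac1n\sum_Wp_i,\qquad \sum_{W\setminus V}\log\frac{b_i}{\tilde b_i}\le Cu .$$

*Proof.* Split each unimodal piece of $\varphi$ into a nondecreasing and a nonincreasing stretch. On each stretch let $b^*$ be the isotonic regression of $b$, with weights $d_i$, in the direction of that stretch. Put $\tilde b=(1-1/n)b^*+\varphi/n$. All assertions but the last are immediate.

Consider a nondecreasing stretch; the other case is symmetric. Cut it into blocks at every contact of the cumulative sum diagram with its convex minorant. On each block $b^*$ is constant, and the partial sums of $(b_i-b_i^*)d_i$ are positive except for the last, which is zero. Since $\varphi$ is nondecreasing, $\sum(b_i-b_i^*)d_i\varphi_i\le0$ on the block. Put $h=b/b^*$, with $h=1$ on blocks of one index. Adding over all blocks of all stretches,
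$$\sum_W(h_i-1)E_i\le0. \tag{3}$$

On a block of two or more indices, $b$ starts above $b^*$ and ends below it. Two such blocks of the stretch cannot lie in one monotone piece of $b$, because $b^*$ would then decrease from the first to the second. So there are at most $C$ such blocks in all, and $W\setminus V$ splits into at most $C$ intervals on which $h$ is positive and monotone. By (3),
$$\sum_{W\setminus V}\log h_i\le\Gamma_{W\setminus V}(h)+\sum_VE_i\le Cu.$$
Passing from $b^*$ to $\tilde b$ costs at most $-(n-1)\log(1-1/n)\le1$. ∎

**Lemma 4.** *Suppose the reference density is unimodal and $\mathcal E(u)$ holds, $u\ge16\log n$. If an optimal fit deletes $s\ge1$ indices with $w_i\le\beta$, then*
$$w^{(k-s)}\le Cu+k\beta .$$

*Proof.* Apply Lemma 3 to $a$ on the whole index set, obtaining a unimodal $\tilde a$ of mass at most 1. Since $p_i/(nd_i)\le\tilde a_i\le\min(m,1/d_i)$,
$$w_i\le\log(m/\tilde a_i)\le w_i+2u.$$
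Deleting from $\tilde a$ the set $V'$ of the $k-1$ longest spacings gives a fit. By optimality,
$$L(V,a)\ge L(V',\tilde a)\ge L(V,a)-Cu-\sum_Vw_i+\sum_{t\le k-1}w^{(t)}.$$
Finally, $\sum_Vw_i\le s\beta+\sum_{t\le k-1-s}w^{(t)}$. ∎

**Theorem 1.** *Let $F$ have a density in $\mathcal H_j^m$, $j\le k$, and put $r=k-j+1$. With probability at least $1-Cn^{-4}$, every M.L.E. in $\mathcal H_k^m$ satisfies*
$$\|\hat F_n-F\|\le C\sqrt{\frac{\log n+w^{(r)}}{n}} .$$
*If $j=1$, the term $w^{(r)}$ may be omitted.*

*Proof.* Take that density as reference and $u=16\log n$. Outside an event of probability $Cn^{-4}$, $\mathcal E(u)$ holds and $D\le\sqrt{2\log n/n}$. Let $(V,a)$ be an optimal fit with $g_a$ dominated by the M.L.E. Put
$$\Delta=\max_A\sum_{i\in A}(p_i-a_id_i),$$
the maximum being over initial and final segments $A$ of the indices. On any half-line the mass of $F$ exceeds that of $\hat F_n$ by at most $\Delta+4D$. Since $\hat F_n$ has total mass at most 1, it follows that $\|\hat F_n-F\|\le\Delta+4D$.

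We first improve the likelihood by allowing an extra mode. Fix a maximizing $A$ and $\delta>0$. Let $\psi_i=\min\{\delta,m/a_i-1\}$ on $A$, with $m/0=\infty$, and let $\psi_i=0$ elsewhere. Put
$$b_i=\frac{a_i(1+\psi_i)}{1+\sum_t\psi_ta_td_t}.$$
Then $b$ is $(k+1)$-modal, is bounded by $m$, has mass at most 1, and vanishes exactly on $V$.

If $i\in A$ and $\psi_i<\delta$, then $p_i-a_id_i\le(m-a_i)d_i=\psi_ia_id_i$. Since $(\delta-\psi_i)\psi_i\le\delta^2/4$, we get
$$\sum\psi_i(p_i-a_id_i)\ge\delta\Delta-\delta^2/4 .$$
The upper level sets of $\psi$ are unions of at most $k+1$ intervals, and $|\sum(p_i-1/n)|\le2D$ on each index interval. Hence $\sum_{i\notin V}\psi_i\ge n\sum\psi_ip_i-CnD\delta$. Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we obtain
$$L(V,b)-L(V,a)\ge n\delta(\Delta-CD-\delta).$$
If $\Delta\le CD$ there is nothing more to prove. Otherwise take $\delta=(\Delta-CD)/2$, so that
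$$L(V,b)-L(V,a)\ge n(\Delta-CD)^2/4. \tag{4}$$

We now remove the extra mode. Apply Lemma 3 to $b$ on the whole index set. Let $V'$ consist of the $k-j$ longest spacings and at most $j-1$ indices separating the unimodal pieces of $\tilde b$. Deleting $V'$ from $\tilde b$ gives a fit. Every term $\log(\tilde b_i/m)$ is nonpositive, and those with $i\in V\setminus V'$ are at least $-w^{(r)}-2u$. Therefore
$$L(V,a)\ge L(V',\tilde b)\ge L(V,b)-Cu-kw^{(r)} .$$
Together with (4), this proves the first assertion.

If $j=1$, apply Lemma 3 to each run separately and keep $V$. The result is a fit, so $L(V,a)\ge L(V,b)-Cu$. ∎

The integral in (1) is the one in Mori's strong law for trimmed sums [12]. We include the short argument that connects it with extreme order statistics.

**Theorem 2.** (Consistency.) *Let $F$ have a density in $\mathcal H_k^m$ and exactly $j$ modes, and put $q(t)=P(\log|X|>t)$.*

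*(i) If $j=1$, then $\|\hat F_n-F\|\to0$ almost surely.*

*(ii) If $j\ge2$ and (1) holds, the same is true. If $j\ge2$ and (1) fails, there is $\varepsilon>0$ such that $\limsup\|\hat F_n-F\|\ge\varepsilon$ almost surely.*

*(iii) If $j\ge2$, then $\|\hat F_n-F\|\to0$ in probability if and only if $tq(t)\to0$ as $t\to\infty$.*

Since $F$ is continuous and proper, uniform convergence here is equivalent to the weak convergence used in [7].

*Proof.* Part (i) follows from Theorem 1 and the Borel–Cantelli lemma. Let $j\ge2$ and $r=k-j+1$, and let $M_n$ be the $r$th largest of $\log^+|X_1|,\dots,\log^+|X_n|$.

If $r$ spacings are longer than $2T$, then at least $r$ observations lie outside $[-T,T]$. Hence $w^{(r)}\le M_n+\log^+(2m)$. By Theorem 1, $M_n/n\to0$ implies consistency, almost surely or in probability respectively.

For the converse we show that there are $\varepsilon,K>0$, depending on $F,m,k$, such that almost surely, for all large $n$ and every optimal fit,
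$$M_n>Kn\quad\Longrightarrow\quad\|G_a-F\|\ge\varepsilon. \tag{5}$$

The right continuous version $f$ of the density has a chain with $j$ peaks. So do its averages over short intervals to the right of the chain points. For some $\varepsilon>0$, the averages of $g_a$ over these intervals form a chain whenever $\|G_a-F\|<\varepsilon$. Choose $B$ so that $[-B,B]$ contains these intervals and $f$ decreases away from the origin outside $[-B,B]$. By (2), $\|G_a-F\|<\varepsilon$ forces $j-1$ deleted spacings inside $[-B,B]$.

Let $f^*$ equal $m$ on $[-B,B]$ and $f$ elsewhere, and let $H=\int f^*\ge1$. Take the unimodal density $f_0=f^*/H$ as reference, with $u=4(1+\log H)n$. Since $f\le Hf_0$, Lemma 2 gives
$$P_F(\mathcal E(u)^c)\le CH^ne^{-u/4}=Ce^{-n}$$
for large $n$. So almost surely $\mathcal E(u)$ holds eventually. Lemma 4, with $s=j-1$, then shows that $\|G_a-F\|<\varepsilon$ implies $w^{(r)}\le K'n$ for a constant $K'$.

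On the other hand, suppose $r$ observations lie outside $[-T,T]$ and at least one lies inside, where $T>4B$. The spacings on the inner sides of these $r$ observations are distinct. Each either has length at least $T/2$ or lies in $\{|x|>T/2\}$, where $f_0\le4/T$. As $p_i\ge e^{-u}$, each has length at least $Te^{-u}/4$. For $T=e^{Kn}$ with $K$ large, this gives $w^{(r)}>K'n$. This proves (5). By Lemma 1, $\|\hat F_n-G_a\|\to0$ almost surely.

It remains to study $M_n$. For any $\lambda>0$, monotonicity of $q$ shows that (1) is equivalent to
$$\sum_s\{2^sq(\lambda2^s)\}^r<\infty .$$
We have $P(M_{2^{s+1}}>\lambda2^s)\le\{2^{s+1}q(\lambda2^s)\}^r$. So (1) implies $M_n/n\to0$ almost surely.

If (1) fails, consider the event that at least $r$ of the $\log|X_i|$ with $2^{s-1}<i\le2^s$ exceed $K2^s$. Splitting these indices into $r$ nearly equal groups shows that, for large $s$, its probability is at least $c\min\{1,2^sq(K2^s)\}^r$. These events are independent, so infinitely many occur almost surely. With (5), this proves (ii).

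If $tq(t)\to0$, then $P(M_n>\lambda n)\le nq(\lambda n)\to0$. Otherwise $nq(Kn)$ is bounded away from zero along a subsequence, and so is $P(M_n>Kn)$. With (5), this proves (iii). ∎

On a short interval the spacings are too short for Lemma 4 to be of use, and a different mechanism produces the lower bound. A spurious mode gains likelihood both from its valley and from its peak. Where the density already equals $m$, the gain from the peak is unavailable. We now measure the two gains.

Let $W$ be an interval of $N$ indices carrying independent standard exponential variables $E_i$. Define the following quantities.

- $Z(W)$ is the maximum of $E_v+\Gamma_{W\setminus\{v\}}(h)$ over $v\in W$ and sequences $0<h\le1$ that are nonincreasing before $v$ and nondecreasing after it. We put $h_v=0$.
- $Y(W)$ is the maximum of $\Gamma_W(h)$ over nonincreasing sequences with $1\le h\le3/2$.
- $\omega(W)$ is the maximum of $|\sum(E_i-1)|$ over subintervals of $W$.

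**Lemma 5.** *The maximizers for $Z(W)$ and $Y(W)$ satisfy*
$$\Big|\sum_Wh_iE_i-N\Big|\le4\omega(W)+1. \tag{6}$$
*There are absolute constants $\gamma,c>0$ such that, if $W,W'$ have the same large length $N$, then with probability at least $1-N^{-c}$,*
$$Y(W)\ge3\gamma\log N,\qquad|Z(W)-Z(W')|\le\gamma\log N. \tag{7}$$

*Proof.* Take a maximal interval of constancy of a maximizer, with value $h$, length $l$, and mean $\bar E$ of the $E_i$. If $h$ is interior to its permitted range, varying it gives $h\bar E=1$. If $h=3/2$, then $h\bar E\le1$, so $l\le3\omega(W)$. The value $h=1$ occurs on at most two intervals for $Z$ and on at most one for $Y$. Adding the contributions gives (6).

On an interval with $h\notin\{0,1\}$, these relations also give
$$\log h-(h-1)\bar E\ge\bar E(h\log h-h+1)\ge\bar E(h-1)^2/3 .$$
Thus $\sum_W(h_i-1)^2E_i\le3U$, where $U$ denotes $Z(W)$ or $Y(W)$.

Write $E_i=(\xi_i^2+\zeta_i^2)/2$ with independent standard normal variables. In these variables $U$ is locally Lipschitz, and almost everywhere
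$$|\nabla U|^2=2\sum(h_i-1)^2E_i\le6U .$$
So $\sqrt U$ has Lipschitz constant at most $\sqrt{3/2}$. A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\lambda^2)}$ [5, Theorem 5.6]. Hence
$$P\big(|\sqrt U-E\sqrt U|>x\big)\le2e^{-x^2/3}. \tag{8}$$

By Lemma 2, $Z(W)\le C\log N$ with probability tending to one, so (8) gives $E\sqrt{Z(W)}\le C\sqrt{\log N}$. It now suffices to prove $EY(W)\ge c\log N$. Indeed $\sqrt{Y(W)}$ has bounded variance, and (7) then follows from (8) with $x$ a small multiple of $\sqrt{\log N}$.

Let $T_s$, $0\le s\le N$, be the partial sums of the $E_i$ on $W$. The largest maximizer $s_t$ of $s-tT_s$ is nonincreasing in $t$. Choose $h$ to exceed $t$ on exactly the first $s_t$ indices, for almost every $t\in(1,3/2)$. This gives
$$Y(W)\ge\int_1^{3/2}\max_s(s-tT_s)\,\frac{dt}t .$$
For $t\ge1+N^{-1/2}$ take $s=\lfloor(t-1)^{-2}\rfloor$, so that $4\le s\le N$. The event $T_s\le s-\frac32\sqrt s$ has positive probability for each $s\ge4$, and by the central limit theorem these probabilities are bounded away from zero. On this event $s-tT_s\ge\sqrt s/2$. The integrand, which is always nonnegative, therefore has mean at least $c/(t-1)$ for these $t$. Integration gives $EY(W)\ge c\log N$. ∎

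**Lemma 6.** *Let $k\ge2$ and $m=1$. There are $\kappa\in(0,1)$ and $c>0$, depending only on $k$, with the following property. Let the sample be drawn from*
$$f_0=\mathbf 1_{[0,\kappa/2]}+\tfrac12\mathbf 1_{(\kappa/2,\,2-\kappa/2]} .$$
*For large $n$, with probability at least $1-n^{-c}$, no optimal fit has points $x_1<y_1<x_2<y_2$ in $[0,\kappa/2]$, other than observations, with*
$$g_a(x_1)>g_a(y_1)<g_a(x_2)>g_a(y_2). \tag{9}$$

*Proof.* Call $[0,\kappa/2]$ the plateau, and take $f_0$ as reference. Let $\kappa\le1/(12k)$ and $N=\lfloor\kappa n\rfloor$. Divide the indices into consecutive windows $W_1,W_2,\dots$ of length $N$ and a remainder. Put $\eta=A\sqrt{\log n/n}$, where $A$ will depend only on $k$. In this proof the constants $C$, and those in $O(\cdot)$, do not depend on $\kappa$.

By Lemmas 2 and 5 and the maximal form of Chernoff's bound, the following all hold with probability at least $1-n^{-c}$, for some $c=c(k,\kappa)$:

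- $\mathcal E(16\log n)$ holds, and $S\ge n-\sqrt{n\log n}$;
- every spacing meeting the plateau has index at most $N$;
- every window satisfies $\omega(W)\le\eta N$, and every pair of windows satisfies (7).

Assume these, and let $(V,a)$ be optimal. The sequence $\rho_i=a_i/\varphi_i$ is monotone on each of at most $C$ intervals. Comparison with the fit equal to $\varphi$ off $V$ gives $\sum_{i\notin V}\log\rho_i\ge0$. The mass constraint gives
$$\sum_{i\notin V}(\rho_i-1)E_i\le E_0+E_n+\sum_VE_i\le C\log n .$$
Following a standard device (cf. [15]), apply the bound on $\Gamma$ to $(1+\rho)/2$. It gives $\sum_{i\notin V}\log\{(1+\rho_i)/2\}\le C\log n$. Therefore
$$\sum\Big(\frac{1-\rho_i}{1+\rho_i}\Big)^2\le k+2\sum_{i\notin V}\log\frac{1+\rho_i}{2\sqrt{\rho_i}}\le C\log n. \tag{10}$$
Choose $A$ so large that, by (10), at most $n/4$ indices have $|\rho_i-1|>\eta$.

Suppose (9) holds. We construct a better fit in three steps.

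*Step 1: remove a mode from the plateau.* The largest value of $g_a$ before $y_1$, and its largest value between $y_1$ and $y_2$, are the maxima of two different runs. Both are attained on spacings inside the plateau. So there is a deleted index $v$ whose preceding run has a maximum at an index $i_1$ in the plateau, and whose following run either has a maximum at an index $i_2$ in the plateau or is empty. In the latter case put $i_2=v$.

Replace $a$ by 1 on $[i_1,i_2]$ and remove $v$ from $V$. The merged run is unimodal. The mass increases by $\mu/S$, where
$$\mu=\sum_{i=i_1}^{i_2}(1-\rho_i)E_i\ge0 .$$
The old values on $[i_1,i_2]$, extended by 1, are admissible in the definition of $Z(W_1)$. So the change in $L$ is at least $\mu-Z(W_1)$.

On $[i_1,i_2]$ the sequence $1-\rho$ is unimodal with values in $[0,1]$. Integrating over its level sets, and then using (10) and the Cauchy–Schwarz inequality, we get
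$$\mu\le\omega(W_1)+\sum_{i=i_1}^{i_2}(1-\rho_i)\le C\sqrt{\kappa n\log n}. \tag{11}$$

*Step 2: insert a mode beyond the plateau.* Split each run at a maximum into a rising and a falling part. At least $n/2$ indices beyond $N$ have $|\rho_i-1|\le\eta$. In each part these indices form an interval, since $\varphi_i=1/2$ beyond $N$. One such interval has length at least $n/(4k)$, so it contains two adjacent windows. Let $J$ be their union and $a^\circ$ any value of $a$ on $J$.

If $J$ lies in a falling part, call its left window $W'$ and its right window $W''$. If it lies in a rising part, interchange the names. Let $h'$ attain $Z(W')$, with its zero at $v'$, and let $h''$ attain $Y(W'')$. Replace $a$ by $sa^\circ h'$ on $W'$ and by $ta^\circ h''$ on $W''$, where $s\le1\le t$, and delete $v'$. The new values are at most $a^\circ$ on $W'$ and at least $a^\circ$ on $W''$, so both resulting runs are unimodal.

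We have $2a^\circ=1+O(\eta)$ and $\sum_J\rho_iE_i=2N(1+O(\eta))$. By (6), both $\sum h_i'E_i$ and $\sum h_i''E_i$ equal $N(1+O(\eta))$. So by lowering $s$ or raising $t$ we can keep the mass on $J$ unchanged, with $s,t=1+O(\eta)$. The new values are then at most $3/4+O(\eta)<1$.

Let $\rho'$ be the new ratio to $\varphi$ on $J$. Since the mass is unchanged and $\varphi_{v'}\le1$, the change in $L$ is at least
$$E_{v'}+\Gamma_{J\setminus\{v'\}}(\rho')-\Gamma_J(\rho).$$
Summation by parts gives $\Gamma_J(\rho)\le\sum_J(\rho_i-1)(1-E_i)\le C\eta^2N$. By (6), multiplying $h'$ or $h''$ by a factor $1+O(\eta)$ changes its $\Gamma$ by $O(\eta^2N)$. So the change in $L$ is at least
$$Z(W')+Y(W'')-C\kappa\log n.$$

*Step 3: restore the mass.* Divide all heights by $1+\mu/S$. The result is a fit, since one deleted index has been exchanged for another. By (11) and the bound on $S$, this lowers $L$ by at most $n\mu/S\le\mu+C\sqrt\kappa\log n$.

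By (7), the total change in $L$ is at least
$$Y(W'')+Z(W')-Z(W_1)-C\sqrt\kappa\log n\ \ge\ 2\gamma\log N-C\sqrt\kappa\log n .$$
For $\kappa$ small and $n$ large this is positive, contradicting optimality. ∎

**Theorem 3.** (Rate.) *Let $k\ge2$, $mR\ge2$, and*
$$\varepsilon_n=\min\Big\{1,\sqrt{\frac{\log(nmR)}n}\Big\}.$$
*There are $c,C,n_0$, depending only on $k$, such that for $n\ge n_0$,*
$$c\,\varepsilon_n\le\sup_FE_F\|\hat F_n-F\|\le C\varepsilon_n .$$
*The supremum is over distributions on $[0,R]$ with a density in $\mathcal H_k^m$. For each such $n$, some bimodal $F$ in this class has $P_F(\|\hat F_n-F\|\ge c\varepsilon_n)\ge1/2$.*

*Proof.* The upper bound follows from Theorem 1, since $w^{(r)}\le\log(mR)$.

For the lower bound, rescale so that $m=1$. By Lemma 1, and because $\sqrt n\,\varepsilon_n\to\infty$ uniformly in $R$, it suffices to show that, with probability at least $2/3$, all optimal fits have $\|G_a-F\|\ge c\varepsilon_n$. We use the Cauchy–Schwarz bound
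$$P_f(B)\le\{e^{n\chi^2}P_{f_0}(B)\}^{1/2},\qquad\chi^2=\int(f-f_0)^2/f_0 . \tag{12}$$

*Case 1: $\log R\ge C_1\log n$,* where $C_1$ is chosen below. Put $\pi=4k/n$, and take the unimodal reference density
$$f_0=\frac{1-\pi}3\,\mathbf 1_{[0,3]}+\frac\pi{R-3}\,\mathbf 1_{(3,R]} .$$
Let $u=c_1\log R$. Suppose $\mathcal E(u)$ holds and at least $k$ observations exceed 3. Then $k-1$ spacings lie in $(3,R]$, so $w^{(k-1)}\ge\log(R-3)-u$. If $c_1$ is small enough, Lemma 4 with $s=1$ shows that no optimal fit deletes a spacing inside $[0,3]$. Fix such a $c_1$ and put $C_1=16/c_1$.

Let $\varepsilon=\frac14\min\{1,\sqrt{u/n}\}$. Obtain $f$ by multiplying $f_0$ by $1+\varepsilon$, $1-2\varepsilon$ and $1+\varepsilon$ on the three thirds of $[0,3]$. Then $f$ is bimodal, $f\le1$ and $\chi^2\le2\varepsilon^2$. By (12) and Lemma 2, $P_f(\mathcal E(u)^c)\le Ce^{-u/16}\le C/n$. By Chebyshev's inequality, at least $k$ observations exceed 3 with probability at least $7/9$.

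When both events occur, (2) shows that the averages of $g_a$ on the three thirds do not form a chain. Hence $\|G_a-F\|\ge(1-\pi)\varepsilon/4\ge c\varepsilon_n$.

*Case 2: $\log R<C_1\log n$.* Take $f_0$ and $\kappa$ from Lemma 6, and call the exponent in that lemma $c_2$. Let $\varepsilon^2=c_2\log n/(2n)$. Multiply $f_0$ by $1-\varepsilon$ on the second and fourth quarters of the plateau, and spread the removed mass evenly over $(\kappa/2,2-\kappa/2]$. The resulting $f$ is bimodal, is bounded by 1, is supported in $[0,2]$, and has $\chi^2\le\varepsilon^2$.

By (12), with $P_f$-probability at least $1-n^{-c_2/4}$, no optimal fit satisfies (9). But if $\|G_a-F\|<\kappa\varepsilon/32$, the averages of $g_a$ on the four quarters are alternately high and low, which gives (9). So with this probability $\|G_a-F\|\ge\kappa\varepsilon/32\ge c\varepsilon_n$. ∎

**Corollary to Theorem 3.** *Fix $k\ge2$, $\alpha\ge1$ and $M\ge3^\alpha$. Over distributions with a density in $\mathcal H_k^m$ and $E\{\log(1+m|X|)\}^\alpha\le M$, the supremum of $E\|\hat F_n-F\|$ is of exact order $n^{-(\alpha-1)/(2\alpha)}$. The constants depend on $k,\alpha,M$.*

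*Proof.* We have $w^{(1)}\le\log2+\max_i\log(1+m|X_i|)$, so $Ew^{(1)}\le\log2+(nM)^{1/\alpha}$. Theorem 1 and Jensen's inequality give the upper bound. For the lower bound use Case 1 with $\log(1+R)=(n/4k)^{1/\alpha}$. The density constructed there has moment at most $(\log4)^\alpha+1\le M$. ∎

## Examples

**Example 1.** (An inconsistent estimate.) Let
$$f(x)=\tfrac12\quad(0\le x\le1),\qquad f(x)=\frac1{2x(\log x)^2}\quad(x\ge e),$$
and $f=0$ elsewhere. This density has exactly two modes, and $tq(t)=1/2$ for $t\ge1$. By Theorem 2, the M.L.E. in $\mathcal H_k^m$ is inconsistent, even in probability, for every $k\ge2$ and $m\ge1/2$.

**Example 2.** (The effect of spare modes.) Keep mass $1/2$ uniform on $[0,1]$. Put the other half on $[e^e,\infty)$, with
$$q(t)=\frac e{2t(\log t)^\beta}\qquad(t\ge e),$$
where $\beta>0$. The density has exactly two modes; let $m$ be a bound for it. For every $k\ge2$ the M.L.E. is consistent in probability. It is strongly consistent if and only if $\beta(k-1)>1$. When $\beta=1$, the estimate with the correct number of modes almost surely fails to converge to $F$, while the estimate with one mode too many converges almost surely.

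**Example 3.** (Removing the bound.) As in [7], one may drop the bound and discard the infinite factors at the modes. This amounts to maximizing $\sum_{i\notin V}\log a_i$ over fits with $|V|=k-1$ and no upper bound on $a$, and estimating $F$ by $G_a$. Theorems 1 and 2 remain true for this estimate when the true density is bounded, with $m$ any bound for it.

To see this, note that on $\mathcal E(u)$ every sequence $b$ of mass at most 1 has $b_i\le1/d_i\le me^u$. Lemma 3 uses the bound on $b$ only to preserve it. In Lemma 4 the lower bound $w_i$ for $\log(m/\tilde a_i)$ becomes $w_i-u$. In Theorem 1 take $\psi=\delta\mathbf 1_A$ and enlarge $V'$ to $k-1$ indices, each deleted term being at most $u$. Only the constants change, so the inconsistency is not caused by the bound $m$.

**Other examples.** The failure does come from the deleted spacings. Suppose we maximize the full product of spacings, as in [13]. That is, we maximize $\sum_{i=1}^{n-1}\log a_i$ over $k$-modal sequences in $[0,m]$ of mass at most 1. The proof of Theorem 1 applies with $V=\emptyset$, and $\tilde b$ is itself a competitor. Hence, for every $F$ with a density in $\mathcal H_k^m$, this estimate has error at most $C\sqrt{\log n/n}$ with probability at least $1-Cn^{-4}$, whatever the tails.

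For $k=1$, the case of Example 2 of [7], Theorem 1 gives the same bound for the M.L.E. itself. We do not know whether the logarithm can be removed in that case.
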